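# Convex Hull versus Cube Hull: Tight Rates for Nonlinear Consensus When the Objectives Share a Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kao and Subramanian proposed replacing linear averaging in distributed optimization by the choice of a point in the convex hull of the neighbors' iterates, or in their larger cube hull (bounding box). Their experiments showed speed-ups that their worst-case analysis did not. We determine, up to absolute constants, what each hull can achieve in distributed gradient descent with step $1/L$, when the local objectives are convex, $L$-smooth and share a minimizer. Error is measured by the largest local loss at an agent's running average. On every connected undirected graph of diameter $D$, the best worst-case error after $T\ge 2D^2$ rounds from initial distance $R$ is $\Theta(LR^2D^2/T)$ in the convex hull and $\Theta(LR^2D/T)$ in the cube hull.

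The first rate is attained by an explicit local rule, provided each agent knows its own minimum value. The second is attained by moving toward a minimizer. That rule is an idealization in general, but for submodular objectives started below a minimizer it is plain max consensus. On this class, max consensus therefore beats every convex-hull scheme by a factor of order $D$ in the worst case. Under quadratic growth with condition number $\kappa$, the two rules halve the squared distance in $O(D^2\kappa)$ and $O(D\kappa)$ rounds, and both bounds are tight on paths. On rings whose size is a power of two, and in high dimension, no choice of steps in $[0,1/L]$ lets a continuous anonymous convex-hull algorithm beat $D^2\kappa$.

**Keywords:** Nonlinear consensus, distributed optimization, max consensus, cube hull, lower bounds

## 1 Introduction

Distributed gradient descent (DGD) [2] alternates a local gradient step with a consensus step that mixes the iterates of neighboring agents. With a constant step size and linear mixing, it converges exactly when the local objectives share a minimizer. This case includes constrained consensus [3], consistent linear equations [4], and the fitting of convex models that interpolate their data.

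The known rates depend on how well the weights mix. For doubly stochastic weights with inverse spectral gap $\chi$, each digit of accuracy takes on the order of $\chi\kappa$ rounds [5]. On a star with $n$ agents, $\chi$ is at least of order $n$ for all such weights. For row stochastic weights, the rates in [6] involve the smallest entry of an absolute probability sequence. That entry is at most $1/n$ and can be exponentially small.

Kao and Subramanian [1] made the consensus step a design variable. They allowed element-wise nonlinear means, and arbitrary points of shrunken convex and cube hulls. They observed that max consensus reaches agreement in $D$ rounds, and that it speeds up optimization numerically when the agents start below the optimum. However, their rate for DGD does not improve on linear averaging, and they left a worst-case explanation of the speed-up open.

This raises two questions. How fast can DGD become if the consensus point is chosen as well as possible? Is the cube hull really more powerful than the convex hull?

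We answer both for smooth convex objectives with a common minimizer. With step $1/L$, the optimal rates are as follows.

| Consensus step | Error after $T\ge2D^2$ rounds, on every connected undirected graph | Halving time under quadratic growth and large $\kappa$, on the worst graph of diameter $D$ |
|---|---|---|
| Convex hull | $\Theta(LR^2D^2/T)$ | $\Theta(D^2\kappa)$ |
| Cube hull | $\Theta(LR^2D/T)$ | $\Theta(D\kappa)$ |

The upper bounds do not involve $n$, $\chi$ or the dimension. The table rests on three results.

1. We give an explicit convex-hull rule that attains the first row, even on time-varying directed graphs (Theorem 2). It uses one extra scalar per message and each agent's own minimum value.
2. Moving to the point of the cube hull nearest a minimizer attains the second row (Theorem 3). For submodular objectives and a one-sided start, this rule is max or min consensus and needs no side information (Corollary 4).
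3. Matching lower bounds hold for all schemes, including those that know the graph, the objectives and the solution (Theorem 5). The hard instances are submodular with a one-sided start, so they separate max consensus from the entire convex hull.

Theorem 7 extends the $D^2\kappa$ lower bound to adaptive step sizes, for continuous anonymous algorithms on certain rings in high dimension.

Several ingredients come from elsewhere. The merging operation in Section 3 is the optimal quadratic averaging of Drusvyatskiy, Fazel and Roy [12], which is related to the geometric descent of Bubeck, Lee and Singh [11]. Both are centralized methods. Exploiting a computable decrease in the distance to an unknown solution is familiar from projection methods [13]. The exchange of certificates between agents appears in cutting-plane consensus [14]. Our path estimate for the convex hull resembles the one in [6], and the cube-hull analysis uses Mazur's map [15]. Fast nonlinear rules for agreement alone, without a descent step, are studied in [8–10].

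Our optimality statements concern the consensus step of DGD. Methods with momentum or dual variables lie outside this class. Accelerated descent over a spanning tree, for example, needs only $O(D\sqrt\kappa)$ rounds per digit [7]. We do not treat objectives without a common minimizer, or the gradient-tracking algorithm NEXT used in the experiments of [1].

Section 2 fixes the model. Sections 3 and 4 give the two schemes, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Models and Assumptions

### 2.1 Distributed Optimization Setup

There are $n\ge2$ agents. Agent $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1n\sum_i f_i$. The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are coordinate-wise. Assumption A is always in force.

**Assumption A**

**(A1)** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

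**(A2)** Some point $x^*$ minimizes every $f_i$. We normalize so that $f_i(x^*)=0$.

The next two assumptions are used only where stated.

**Assumption Q (quadratic growth).** For some $\mu>0$, $F(x)\ge\frac\mu2\|x-x^*\|^2$ for all $x$. We write $\kappa=L/\mu$.

**Assumption S (submodularity).** For all $i$ and all $k\ne l$, the partial derivative $\partial_lf_i(x)$ is nonincreasing in $x_k$.

Sums of smooth convex functions of single coordinates $x_k$ and of differences $x_k-x_l$ satisfy Assumption S. Examples are estimation from relative measurements and penalized systems of difference constraints.

In round $t$, agent $i$ hears a set $N_i[t]$ of agents, which contains $i$. The *diameter* $D$ is the least integer such that, for all $a,b,t$, there are agents $a=i_0,i_1,\dots,i_D=b$ with $i_k\in N_{i_{k+1}}[t+k]$ for $0\le k<D$. We assume that $D$ is finite. For a fixed graph it is the usual diameter. If the graph is strongly connected in every round, then $D\le n-1$.

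### 2.2 DGD with Hull Consensus

For a finite set $Z\subset\mathbb R^d$, let $co(Z)$ be its convex hull. Its *cube hull* is
$$cb(Z)=\prod_{l=1}^d\Big[\min_{z\in Z}z_l,\ \max_{z\in Z}z_l\Big]\supseteq co(Z).$$

> **Algorithm 1: DGD with Hull Consensus.** In each round $t\ge0$, each agent $i$ performs:
>
> 1. Descent: $z_i[t]=x_i[t]-\alpha\nabla f_i(x_i[t])$.
> 2. Consensus: choose $x_i[t+1]$ in a hull of $Z_i[t]=\{z_j[t]:j\in N_i[t]\}$.

**Definition 1.** A *convex-hull scheme* is any way of choosing $x_i[t+1]\in co(Z_i[t])$. A *cube-hull scheme* is any way of choosing $x_i[t+1]\in cb(Z_i[t])$. The choice may depend on the whole instance and the whole history.

Every row stochastic averaging rule is a convex-hull scheme. The transformed means, the shrunken hulls, and the max and min operations of [1] all give cube-hull schemes.

### 2.3 Measures of Error

We write
$$A[t]=\max_i\|x_i[t]-x^*\|^2,\qquad R^2=A[0],\qquad \mathrm{Err}(T)=\max_{a,b}f_b\Big(\frac1T\sum_{t=1}^Tx_a[t]\Big).$$
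Thus every agent's running average is tested against every agent's objective. In particular, $\mathrm{Err}(T)$ bounds the value of $F$ at each running average.

## 3 Consensus in the Convex Hull

A gradient step of size $1/L$ from $x$ reduces the squared distance to $x^*$ by at least $2f_i(x)/L$ (Lemma 8). An agent that knows its own minimum value can compute this amount without knowing $x^*$.

We let each iterate carry a scalar $h$ that records the progress certified so far. The pair $(x,h)$ asserts that $h+\|x-x^*\|^2\le R^2$. The consensus step merges the neighbors' assertions into one that certifies as much progress as possible.

> **Algorithm 2: DGD with Progress-Oriented Consensus.** Run Algorithm 1 with $\alpha=1/L$ and $h_i[0]=0$. Agent $j$ sends $z_j[t]$ and $c_j[t]=h_j[t]+2f_j(x_j[t])/L$. In Line 2, agent $i$ forms
> $$g(u)=\max_{j\in N_i[t]}\big(c_j[t]+\|u-z_j[t]\|^2\big)$$
> and sets $x_i[t+1]=\arg\min_u g(u)$ and $h_i[t+1]=\min_u g(u)$.

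The update is a small quadratic program. It is continuous and is the same for all agents and all rounds. It uses no identifiers or out-degrees, and no knowledge of $n$, $D$, $R$ or $\mu$.

**Theorem 2.** Algorithm 2 is a convex-hull scheme. On any directed, possibly time-varying network of diameter $D$:

(a) $\mathrm{Err}(T)\le \dfrac{9LR^2D^2}{2T}$ for every $T\ge1$.

(b) Under Assumption Q, $A[t]$ is nonincreasing and at least halves every $\lceil18D^2\kappa\rceil+D$ rounds.

*Proof.* See Appendix B. ∎

No doubly stochastic rule satisfies a bound like (a) that is free of $n$. To see this, take $d=1$, $T\ge n$, $x_i[0]=1$, $f_1(x)=\frac{Ln}{4T}x^2$, and $f_i=0$ for $i\ne1$. The iterates stay in $[0,1]$, and their mean falls by at most $1/(2T)$ per round. Some running average is therefore at least $1/2$, so $\mathrm{Err}(T)\ge Ln/(16T)$ on every graph. Such averaging dilutes the progress of a single agent by a factor $n$.

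## 4 Consensus in the Cube Hull

### 4.1 The Oriented Scheme

The following rule is an idealized form of the gradient-oriented consensus of [1]. It uses the direction to a minimizer in place of an estimated gradient.

> **Algorithm 3: DGD with Oriented Consensus in the Cube Hull.** Run Algorithm 1 with $\alpha=1/L$. In Line 2, let $x_i[t+1]$ be the point of $cb(Z_i[t])$ nearest to $x^*$.

**Theorem 3.** On any fixed strongly connected directed graph of diameter $D$, Algorithm 3 satisfies:

(a) $\mathrm{Err}(T)\le \dfrac{9LR^2D}{2T}$ for every $T\ge1$.

(b) Under Assumption Q, $A[t]$ is nonincreasing and at least halves every $\lceil18D\kappa\rceil$ rounds.

If the graph varies but is strongly connected in every round, both statements hold with $n-1$ in place of $D$.

*Proof.* See Appendix C. ∎

The factor $D$ is saved for a geometric reason. If two points are equally far from $x^*$, averaging them gains an amount that is quadratic in their disagreement. Adding up such disagreements along a path costs a factor $D$ in the Cauchy–Schwarz inequality.

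Now apply the element-wise transformation $s\mapsto s|s|$, centered at $x^*$. The gain of the oriented step is *equal* to the $\ell_1$ distance moved in the transformed domain. These distances add along a path without loss.

### 4.2 Application: Max and Min Consensus

For general objectives, Algorithm 3 measures what the cube hull permits. It is not a practical method, since it refers to $x^*$. Under Assumption S, a one-sided start removes this reference.

**Corollary 4.** Suppose that Assumption S holds and $x_i[0]\le x^*$ for all $i$. Then DGD with $\alpha=1/L$ and coordinate-wise max consensus,
$$x_i[t+1]=\max_{j\in N_i[t]}z_j[t],$$
satisfies all conclusions of Theorem 3 on the networks covered there. The same holds for min consensus if $x_i[0]\ge x^*$ for all $i$.

*Proof.* The map $S_i(x)=x-\nabla f_i(x)/L$ preserves order. Indeed, raising $x_k$ by $s\ge0$ raises $\partial_kf_i$ by at most $Ls$, and it raises no other partial derivative.

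Since $S_i(x^*)=x^*$, induction gives $x_i[t]\le x^*$ and $z_i[t]\le x^*$ for all $i$ and $t$. The point of $cb(Z_i[t])$ nearest to $x^*$ is then its upper corner. So max consensus coincides with Algorithm 3. The case of min consensus is symmetric. ∎

For example, if a nonnegative common minimizer exists, the agents can simply start at the origin. The role of the initial condition agrees with the numerical findings of [1], although the instances there are outside our assumptions.

## 5 Limits of Consensus in the Two Hulls

### 5.1 Arbitrary Schemes with a Constant Step

**Theorem 5.** Let the network be a fixed connected undirected graph of diameter $D$, and let $\alpha=\gamma/L$ with $0<\gamma\le1$. Put $\Lambda=\gamma D^2$ for the convex hull and $\Lambda=D$ for the cube hull.

(a) For every integer $T\ge2\Lambda/\gamma^2$ there is an instance on which every scheme in that hull has
$$\mathrm{Err}(T)\ge\frac{LR^2\Lambda}{300\,T}.$$

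(b) Suppose the graph is a path and $\kappa\ge225/\gamma^2$. There is an instance satisfying Assumption Q with this $\kappa$ on which every scheme in that hull has, for all $i$ and $t$,
$$\|x_i[t]-x^*\|\ge0.9\,R\Big(1-\frac{100}{\Lambda\kappa}\Big)^t.$$

The instances are quadratics on $\mathbb R^2$ satisfying Assumptions A and S, and $R>0$ is arbitrary. Their initial points can be taken all above $x^*$ or all below $x^*$.

*Proof.* See Appendix D. ∎

**Corollary 6.** Fix a connected undirected graph of diameter $D$, and let $d\ge2$, $\alpha=1/L$ and $T\ge2D^2$. Over instances satisfying Assumption A with given $L$ and $R$, the smallest worst-case value of $\mathrm{Err}(T)$ is

- $\Theta(LR^2D^2/T)$ for convex-hull schemes, and
- $\Theta(LR^2D/T)$ for cube-hull schemes.

The constants are absolute. The same rates hold over submodular instances started below $x^*$, and there max consensus attains the cube-hull rate.

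*Proof.* Combine Theorems 2, 3 and 5 with Corollary 4. For $d>2$, add coordinates that start at zero and do not appear in the objectives. ∎

Theorem 5 allows a convex-hull scheme to know $x^*$. The advantage of Algorithm 3 over all such schemes therefore comes from the larger hull.

### 5.2 Continuous Anonymous Schemes with Adaptive Steps

The convex-hull bound in Theorem 5 weakens as the step shrinks. We now let every agent choose its own step $\alpha_i[t]\in[0,1/L]$ in every round.

Regard a deterministic algorithm on a ring as a map from the inputs $(f_i,x_i[0])_i$ to the trajectory $(x_i[t],z_i[t])_{i,t}$. Call it *anonymous* if this map commutes with the rotations and reflections of the ring. Call it *continuous* if, for quadratic objectives, each iterate depends continuously on the coefficients and the initial points. Memory and message size are unrestricted.

**Theorem 7.** Let the network be the undirected ring with $n=2D\ge4$ agents, where $n$ is a power of two. For every $\kappa\ge2$ and every $T$ there is a $d_0$ with the following property. If $d\ge d_0$, then every continuous anonymous convex-hull algorithm with steps in $[0,1/L]$ has an instance, satisfying Assumptions A and Q with this $\kappa$ and with $R=1$, on which
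$$\|x_i[t]-x^*\|\ge\Big(1-\frac5{D^2\kappa}\Big)^t\qquad\text{for all } i \text{ and all } t\le T.$$

*Proof.* See Appendix E. ∎

Algorithm 2 is continuous and anonymous. Its dimension-free halving time is thus optimal in this class, up to a constant factor, even when the steps may be tuned within $[0,1/L]$.

## 6 Conclusion and Future Directions

For smooth convex objectives with a common minimizer and step $1/L$, each enlargement of the consensus step proposed in [1] has a definite worst-case value. Free choice in the convex hull reduces the dependence on the network to $D^2$. The cube hull reduces it to $D$ and no further. Max consensus realizes the second gain on submodular problems started from below.

Two questions remain open. The first is whether a rule with short messages, using only the gradients that DGD evaluates, can attain the cube-hull rate without submodularity. The second is whether a comparable separation holds for gradient tracking when the objectives have no common minimizer.

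# Appendices

## A The Descent Step

Put $r_i(x)=\sqrt{2f_i(x)/L}$ and $S_i(x)=x-\nabla f_i(x)/L$.

**Lemma 8.** The function $r_i$ is 1-Lipschitz. For every $x$,
$$\|S_i(x)-x\|\le r_i(x),\qquad r_i(S_i(x))\le r_i(x),\qquad \|S_i(x)-x^*\|^2\le\|x-x^*\|^2-r_i(x)^2 .$$

*Proof.* Smoothness gives $0\le f_i(S_i(x))\le f_i(x)-\|\nabla f_i(x)\|^2/(2L)$. This proves the first two inequalities. It also gives $\|\nabla r_i\|\le1$ wherever $r_i>0$. Since $r_i$ is continuous and nonnegative, it is 1-Lipschitz.

By [17, Theorem 2.1.5], a convex function $f$ with $L$-Lipschitz gradient satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .$$
Taking $y=x^*$ gives $\langle\nabla f_i(x),x-x^*\rangle\ge f_i(x)+\|\nabla f_i(x)\|^2/(2L)$. Substituting this into the expansion of $\|S_i(x)-x^*\|^2$ proves the third inequality. ∎

In this notation, convexity gives
$$\mathrm{Err}(T)\le\frac L{2T}\max_{a,b}\sum_{t\ge1}r_b(x_a[t])^2,\tag{1}$$
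and Assumption Q reads
$$\|x-x^*\|^2\le\frac\kappa n\sum_b r_b(x)^2.\tag{2}$$

## B Proof of Theorem 2

**The consensus step.** The function $g(u)-\|u\|^2$ is a maximum of affine functions, so it is convex. Hence $g$ has a unique minimizer $x$, and
$$g(u)\ge g(x)+\|u-x\|^2\quad\text{for all }u.\tag{3}$$
Projecting onto $co(Z_i[t])$ does not increase the distance to any $z_j[t]\in Z_i[t]$. So the minimizer lies in that hull.

If two such functions differ by at most $\eta$ on a set containing both hulls, then (3) shows that their minimizers are within $\sqrt{2\eta}$ of each other. Thus the update is continuous.

By the definition of $g$, for every $j\in N_i[t]$,
$$h_i[t+1]\ge h_j[t]+r_j(x_j[t])^2+\|x_i[t+1]-z_j[t]\|^2.\tag{4}$$

**Total progress is bounded.** Let $H[t]=\max_ih_i[t]$, with $H[t]=0$ for $t<0$. By (4), $H$ is nondecreasing. Applying (4) along a walk of length $D$ gives
$$h_a[t]\ge H[t-D]\quad\text{for all }a\text{ and all }t\ge0.\tag{5}$$
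For $t<D$, this just says that $h_a[t]\ge0$.

Let $Q[t]=\max_i\big(h_i[t]+\|x_i[t]-x^*\|^2\big)$. By (3) with $u=x^*$ and Lemma 8,
$$h_i[t+1]+\|x_i[t+1]-x^*\|^2\le\max_j\big(c_j[t]+\|z_j[t]-x^*\|^2\big)\le Q[t].$$
So $Q$ is nonincreasing. Since $H[t]\le Q[t]$, the limit $H_\infty=\lim_tH[t]$ satisfies $H_\infty\le Q[s]\le H[s]+A[s]$. That is,
$$H_\infty-H[s]\le A[s]\quad\text{for all }s\ge0.\tag{6}$$

**A large loss forces progress.** Fix $a,b,t$ and a walk $a=i_0,\dots,i_D=b$ as in the definition of $D$. Put
$$p_k=x_{i_k}[t+k],\qquad \rho_k=r_{i_k}(p_k),\qquad \sigma_k=\|p_{k+1}-z_{i_k}[t+k]\|.$$
Lemma 8 gives $\|p_{k+1}-p_k\|\le\rho_k+\sigma_k$. As $r_b$ is 1-Lipschitz,
$$r_b(x_a[t])\le\sum_{k=0}^{D}\rho_k+\sum_{k=0}^{D-1}\sigma_k .$$
Add (4) along the walk, and once more for the self-loop at $b$ in round $t+D$. This gives
$$\sum_{k=0}^D\rho_k^2+\sum_{k=0}^{D-1}\sigma_k^2\le H[t+D+1]-h_a[t].$$
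By Cauchy–Schwarz and (5),
$$M[t]:=\max_{a,b}r_b(x_a[t])^2\le(2D+1)\big(H[t+D+1]-H[t-D]\big).\tag{7}$$

**Conclusion.** Sum (7) over $t\ge0$. Each increment of $H$ is counted at most $2D+1$ times. By (6),
$$\sum_{t\ge0}M[t]\le(2D+1)^2R^2\le9D^2R^2 .$$
With (1), this proves (a).

For (b), $A[t]$ is nonincreasing by Lemma 8 and the convexity of balls. By (2), $A[t]\le\kappa M[t]$. Summing (7) over $t\ge s+D$ and using (6) gives
$$\sum_{t\ge s+D}A[t]\le9D^2\kappa A[s].$$
For $m=\lceil18D^2\kappa\rceil$, the left side is at least $mA[s+D+m]$. Hence $A[s+D+m]\le A[s]/2$. ∎

## C Proof of Theorem 3

Translate so that $x^*=0$. In the time-varying case, let $D$ stand for $n-1$ throughout. Write
$$e_i[t]=\|x_i[t]\|^2,\qquad \zeta_i[t]=\|z_i[t]\|^2,\qquad \Delta_i[t]=\zeta_i[t]-e_i[t+1].$$

**The transformation.** Define $\Phi(x)_l=x_l|x_l|$. For $p,q\ge0$ we have $(p-q)^2\le|p^2-q^2|$ and $(p+q)^2\le2(p^2+q^2)$. These cover coordinates of equal and opposite signs, respectively, so
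$$\|x-y\|^2\le2\|\Phi(x)-\Phi(y)\|_1.\tag{8}$$

Let $j\in N_i[t]$. Each coordinate of $x_i[t+1]$ is the point nearest to $0$ in an interval that contains the corresponding coordinate of $z_j[t]$. It therefore lies between $0$ and that coordinate. Consequently,
$$\|\Phi(z_j[t])-\Phi(x_i[t+1])\|_1=\zeta_j[t]-e_i[t+1].\tag{9}$$

**Monotonicity.** By (9) and Lemma 8, for $j\in N_i[t]$,
$$e_i[t+1]\le\zeta_j[t]\le e_j[t]-r_j(x_j[t])^2 .$$
Taking $j=i$ shows that $\Delta_i[t]\ge0$, and that $e_i[t]$ and $A[t]$ are nonincreasing. By telescoping, for every $s\ge0$,
$$\sum_{t\ge s}\Delta_i[t]\le A[s],\qquad \sum_{t\ge s}r_i(x_i[t])^2\le A[s].\tag{10}$$
Applying the same inequalities along walks of length $D$ gives
$$A[t+D]\le\min_je_j[t].\tag{11}$$

**Disagreement along a path.** For $j\in N_i[t]$, apply (9) to both $j$ and $i$. The triangle inequality gives
$$\|\Phi(z_j[t])-\Phi(z_i[t])\|_1\le\zeta_j[t]-\zeta_i[t]+2\Delta_i[t].\tag{12}$$

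Fix agents $a$ and $b$. Take a shortest directed path from $b$ to $a$ in the graph of round $t$, using the self-loop if $a=b$. For a fixed graph, use the same path in every round. Let $I[t]$ be its set of interior vertices. Use (12) on all edges but the last, and (9) on the last. The terms $\zeta_j[t]$ telescope, leaving
$$\|\Phi(z_b[t])-\Phi(x_a[t+1])\|_1\le\zeta_b[t]-e_a[t+1]+2\sum_{i\in I[t]}\Delta_i[t].\tag{13}$$

We sum (13) over $t\ge s$. By (11),
$$\zeta_b[t]-e_a[t+1]\le A[t]-A[t+D+1],$$
and these upper bounds sum to at most $(D+1)A[s]$.

In both the fixed and the time-varying case, $\bigcup_tI[t]$ has at most $D-1$ elements. By (10), the remaining terms of (13) sum to at most $2(D-1)A[s]$. Using (8), we obtain
$$\sum_{t\ge s}\|z_b[t]-x_a[t+1]\|^2\le(6D-2)A[s].\tag{14}$$

**Conclusion.** Lemma 8 gives
$$r_b(x_a[t+1])\le r_b(x_b[t])+\|z_b[t]-x_a[t+1]\|.$$
Square this using $(p+q)^2\le3p^2+\frac32q^2$, and apply (10) and (14):
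$$\sum_{t>s}r_b(x_a[t])^2\le\big(3+\tfrac32(6D-2)\big)A[s]=9D\,A[s].\tag{15}$$
With $s=0$ and (1), this proves (a).

For (b), average (15) over $b$ and use (2). This gives $\sum_{t>s}e_a[t]\le9D\kappa A[s]$. Since $e_a$ is nonincreasing, $m\,e_a[s+m]\le9D\kappa A[s]$ for all $a$ and $m$. Take $m=\lceil18D\kappa\rceil$. ∎

## D Proof of Theorem 5

**The instance.** By scaling we may take $R=1$. Let $0<\theta\le\gamma/3$, to be chosen below, and put
$$\delta=\theta/D,\qquad \lambda=1-4\theta^2/\Lambda.$$
For both hulls, $5/9\le\lambda<1$.

Choose agents $a,b$ at graph distance $D$, and let $\theta_i=\delta\cdot\mathrm{dist}(a,i)\in[0,\theta]$. Neighbors satisfy $|\theta_i-\theta_j|\le\delta$. Define
$$u_i=(\cos\theta_i,\sin\theta_i),\quad u_i^\perp=(-\sin\theta_i,\cos\theta_i),\quad f_i(x)=\tfrac L2\langle x,u_i^\perp\rangle^2,\quad x_i[0]=u_i .$$

The unique common minimizer is $x^*=0$. The mixed partial derivative of $f_i$ is $-L\sin\theta_i\cos\theta_i\le0$, so Assumption S holds. The initial points are above $x^*$. The reflection $x\mapsto-x$ preserves the objectives and commutes with both hulls, so it gives an equally hard instance started below $x^*$.

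The descent step of agent $i$ is the linear map $I-\gamma u_i^\perp(u_i^\perp)^\top$. We claim that under every scheme in the given hull,
$$\text{the first coordinate of }x_i[t]\text{ is at least }\lambda^t\cos\theta .\tag{16}$$

**Proof of (16) for the convex hull.** Here $\lambda=1-4\delta^2/\gamma\ge1-\gamma/2$. Let $\beta=2\delta/\gamma$, and define the convex sets
$$C_i[t]=\{x:\ \langle x,u_i\rangle\ge\lambda^t,\ \ |\langle x,u_i^\perp\rangle|\le\beta\langle x,u_i\rangle\}.$$
We show by induction that $x_i[t]\in C_i[t]$. This holds at $t=0$.

Suppose $x_j[t]\in C_j[t]$, and put $\ell=\langle x_j[t],u_j\rangle$. Then $z_j[t]=\ell u_j+mu_j^\perp$ with $|m|\le(1-\gamma)\beta\ell$. If $j\in N_i[t]$, then
$$\langle z_j[t],u_i\rangle\ge\ell\cos\delta-|m|\delta\ge(1-\delta^2/2-\beta\delta)\ell\ge\lambda\ell$$
and
$$|\langle z_j[t],u_i^\perp\rangle|\le|m|+\delta\ell\le(1-\gamma/2)\beta\ell\le\beta\lambda\ell .$$
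So $Z_i[t]\subset C_i[t+1]$, and convexity gives $x_i[t+1]\in C_i[t+1]$. In particular, $\|x_i[t]\|\ge\lambda^t$ for all $i$ and $t$.

The cone of vectors with polar angle in $[0,\theta]$ is convex. It is also preserved by descent, which replaces $x$ by $(1-\gamma)x+\gamma\langle x,u_i\rangle u_i$. All iterates therefore lie in this cone, and (16) follows.

**Proof of (16) for the cube hull.** Here $\lambda=1-4\theta\delta$. Let
$$q_i=\tan\theta_i,\qquad\beta=4\delta/\gamma,\qquad s_t=\lambda^t\cos\theta .$$
Neighbors satisfy $|q_i-q_j|\le2\delta$. We show by induction that
$$x_i[t]\ge0\qquad\text{and}\qquad x_i[t]\ge s_t\,(1,\ q_i-\beta).$$
This holds at $t=0$.

The descent matrix of agent $j$ has nonnegative entries, so it preserves order. It maps $(1,\ q_j-\beta)$ to
$$\big(1-4\delta\sin\theta_j\cos\theta_j,\ \ q_j-\beta+4\delta\cos^2\theta_j\big)\ \ge\ (\lambda,\ q_j-\beta+2\delta).$$
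Hence every $j\in N_i[t]$ has $z_j[t]\ge0$ and $z_j[t]\ge s_t(\lambda,\ q_i-\beta)$. Every point of the cube hull inherits these coordinate-wise bounds. Finally,
$$\max\{0,\ s_t(q_i-\beta)\}\ge s_{t+1}(q_i-\beta),$$
which completes the induction and proves (16).

**From distance to loss.** Let $y\neq0$ have polar angle $\varphi$. We have
$$\sin^2(\varphi-\theta_i)+\sin^2(\varphi-\theta_j)=1-\cos(\theta_i-\theta_j)\cos(2\varphi-\theta_i-\theta_j),$$
and $1-\cos v\ge0.49v^2$ for $|v|\le1/3$. It follows that
$$f_i(y)+f_j(y)\ge0.245\,L\|y\|^2(\theta_i-\theta_j)^2.\tag{17}$$

For (a), choose $\theta^2=\Lambda/(8T)$. Then $\theta\le\gamma/4$, and $\lambda^T=(1-\frac1{2T})^T\ge\frac12$. By (16), every running average $y$ has $\|y\|^2\ge\frac14\cos^2\theta\ge\frac29$. Applying (17) to $a$ and $b$ gives
$$\mathrm{Err}(T)\ge\frac{0.245}{2}\cdot\frac29\cdot\frac{L\Lambda}{8T}\ge\frac{L\Lambda}{300\,T}.$$

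For (b), choose $\theta=5/\sqrt\kappa\le\gamma/3$. On a path the angles are $0,\delta,\dots,D\delta$. Their variance is $\delta^2D(D+2)/12\ge\theta^2/12$. Averaging (17) over all ordered pairs $(i,j)$ gives
$$2F(y)\ge0.245\,L\|y\|^2\theta^2/6\ge L\|y\|^2/\kappa .$$
So Assumption Q holds. Since $\lambda=1-100/(\Lambda\kappa)$ and $\cos\theta>0.9$, the claim follows from (16). ∎

## E Proof of Theorem 7

We use the following Borsuk–Ulam theorem, in the form stated by Dol'nikov and Karasev.

**Lemma 9** ([16, Lemma 1]). Let $G$ be a finite group of prime-power order, and let $V$ be a finite-dimensional real representation of $G$. There is an $N$ such that, for every $N$-connected free $G$-space $X$, every continuous equivariant map $X\to V$ takes a value that is fixed by all of $G$.

**A family of instances.** Write $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^{d-1}$ as an orthogonal sum, with $e_0$ a unit vector. Let $X$ be the Stiefel manifold of linear isometric embeddings $U:\mathbb R^2\to\mathbb R^{d-1}$. It is $(d-4)$-connected.

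Let $\omega_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$, and choose $\rho\in(0,\pi/4]$ with $\sin^2\rho=1/\kappa$. For $U\in X$, define
$$w_i=\cos\rho\;e_0+\sin\rho\;U\omega_i,\qquad f_i(x)=\tfrac L2\big(\|x\|^2-\langle x,w_i\rangle^2\big),\qquad x_i[0]=w_i .$$
Then $x^*=0$ and $R=1$. Moreover,
$$\frac1n\sum_iw_iw_i^\top=\cos^2\rho\;e_0e_0^\top+\tfrac12\sin^2\rho\;UU^\top$$
has largest eigenvalue $\cos^2\rho$. So Assumption Q holds with $\mu=L\sin^2\rho=L/\kappa$. By induction, all iterates lie in $\mathbb Re_0\oplus U\mathbb R^2$.

**One instance has a symmetric trajectory.** Let $G\subset O(2)$ be the symmetry group of the polygon $\{\omega_i\}$. Its order $2n$ is a power of two. It acts on the agents by $\omega_{g(i)}=g\omega_i$, and it acts freely on $X$ by $g\cdot U=Ug^{-1}$.

Since $w_{g(i)}(g\cdot U)=w_i(U)$, anonymity gives $x_{g(i)}[t](g\cdot U)=x_i[t](U)$. Write $x_i[t]=s_i[t]e_0+Uv_i[t]$, with $v_i[t]\in\mathbb R^2$. Then
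$$s_{g(i)}[t](g\cdot U)=s_i[t](U),\qquad v_{g(i)}[t](g\cdot U)=g\,v_i[t](U).$$
The coordinates of $z_i[t]$ obey the same relations.

The list of all these coordinates for $t\le T$ is therefore a continuous equivariant map from $X$ to a representation of $G$. In this representation, $g$ permutes the agents and acts on each planar component as an element of $O(2)$. The representation depends only on $n$ and $T$. By Lemma 9, for all large $d$ there is a $U$ at which the list is fixed by $G$.

Fix this $U$. The reflection that fixes $\omega_i$ forces $v_i[t]$ to be parallel to $\omega_i$. The rotations force the coefficients to be the same for all agents. Thus, at every stage up to time $T$, the iterate of agent $i$ has the form
$$s\,e_0+b\,U\omega_i,$$
with $s$ and $b$ independent of $i$.

**A symmetric trajectory is slow.** Let $\ell=s\cos\rho+b\sin\rho$, the inner product of this iterate with $w_i$. Initially $\ell=1$, and $(s,b)$ lies in the convex cone $0\le b\le s\tan\rho$. In this cone, $b\le\ell\sin\rho$.

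A descent step of size at most $1/L$ moves the iterate along the segment toward $\ell w_i$. It preserves both $\ell$ and the cone.

A consensus step preserves $s$. Taking the inner product with $U\omega_i$ shows that it replaces $b$ by a number in $[b\cos(\pi/D),\,b]$. Since $D\ge2$, it also preserves the cone. It lowers $\ell$ by at most
$$b\sin\rho\,\Big(1-\cos\frac\pi D\Big)\le\ell\,\sin^2\rho\;\frac{\pi^2}{2D^2}\le\frac{5\ell}{D^2\kappa}.$$
Hence $\|x_i[t]\|\ge\langle x_i[t],w_i\rangle\ge\big(1-5/(D^2\kappa)\big)^t$ for all $i$ and all $t\le T$. ∎
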